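\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bK}{{\mathbb K}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\vxi}{{\underline{\xi}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Random Network Coding for Many Small Unicasts:\\
Approaching the Cut-Set Bound in Well-Linked Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple unicast sessions in a directed acyclic network with unit-capacity links. The nodes perform random linear coding over a large field, with coefficients known to the terminals. Suppose that any set of at most $h$ sources that has link-disjoint paths to the destinations has such paths into every set of $w$ destinations. We show that every rate tuple that obeys the cut-set bounds, has sum at most $h$, and has entries at most $(\epsilon/h)^{O(h)}/w$ is achievable within a factor $1-\epsilon$, by linear precoding and decoding at terminals that do not cooperate. In this regime, interference alignment approaches the whole mincut, and it needs no algebraic assumption on the transfer functions.
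\end{abstract}

\begin{IEEEkeywords}
interference alignment, random linear network coding, multiple unicasts, cut-set bound.
\end{IEEEkeywords}

\section{Introduction}
The capacity of a multicast session is given by a mincut \cite{acly}. It is attained by linear codes \cite{km}, and even by linear codes chosen at random \cite{ho}. None of this holds for multiple unicast sessions in general. Linear codes can be insufficient \cite{dfz}, and two sessions already capture the difficulty of the general problem \cite{katw}. It is therefore natural to look for broad classes of networks and traffic for which the multicast picture remains valid.

Das, Vishwanath, Jafar and Markopoulou \cite{dvjm} proposed to treat a linearly coded network as an interference channel and to apply the alignment scheme of \cite{cj} at its terminals. For three sessions with unit mincuts they obtained half the mincut per session, provided that the transfer functions avoid certain algebraic relations. They also noted that the rank of the transfer matrix, which is the rate available to cooperating terminals, limits what alignment can do. The three-session conditions were later reduced to a finite list and interpreted in the graph \cite{mrmj,meng,hws}. Other work asks when rate $1/2$ survives in a wireless channel of deficient rank \cite{rkjy}, or gives connectivity conditions under which designed codes serve three sessions \cite{hr}. Two questions remain for networks with many sessions. Can connectivity alone take the place of the algebraic assumptions? And how much of the cooperative rate can alignment recover?

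Our main contribution is a max-flow mincut theorem that answers both questions when the sessions are small. We assume only that any set of at most $h$ sources that can be joined to destinations by disjoint paths can be so joined to any prescribed set of $w$ destinations. Consider a rate tuple that obeys the cut-set bounds, has sum at most $h$, and has entries at most $(\epsilon/h)^{O(h)}/w$. Theorem~\ref{thm:main} shows that random coding with end-to-end precoding achieves it within a factor $1-\epsilon$. The threshold does not depend on the size or the depth of the network. In particular, suppose that any $h$ sources have disjoint paths to any $h$ destinations, in \emph{some} pairing. Then sufficiently many sessions can share a sum rate of $(1-\epsilon)h$ in the \emph{required} pairing. Routing can be limited to a sum rate of $1$ in such a network, and to our knowledge this consequence is new even for codes designed node by node.

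Neither the connectivity assumption nor the restriction to small rates can simply be dropped, and the block lengths we use are very large. The proof draws on several known ideas. Adding the outputs of complementary channel states comes from ergodic alignment \cite{ngjv}, and Jacobian arguments for alignment appear in \cite{aev,bct}. Writing a target as a sum of two generic points is a device of \cite{bt}. Our final step extends the monomial precoders of \cite{cj} by a linear tiling argument of the kind used for amenable algebras \cite{bartholdi,elek}. The main new ingredients are a bound on the number of destinations at which algebraic dependence can occur, and a construction that cancels all interference with an overhead independent of the number of sessions. Unlike opportunistic user selection \cite{tw}, the scheme does not need the number of users to grow with the field size.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves the theorem and its corollaries. Section~\ref{sec:disc} discusses the hypotheses, and Section~\ref{sec:concl} concludes.

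\section{System Model}\label{sec:model}
We write $[K]=\{1,\ldots,K\}$, and $\bF$ denotes a prime field, either $\bF_p$ or $\mathbb Q$. A vector over an extension of $\bF$ is \emph{generic} if its entries are algebraically independent over $\bF$.

The network is a directed acyclic graph whose links each carry one symbol per channel use. There are $K$ sessions with independent messages. Session $i$ runs from $S_i$ to $D_i$, and these nodes are joined by at least one path. We attach an input link $s_i$ entering $S_i$ and an output link $d_i$ leaving $D_i$. This does not affect the capacity region at rates of at most $1$. Input links have no predecessors, and output links have no successors.

Let $\cE$ be the set of pairs $(v,u)$ of consecutive links. Each pair has a coding coefficient $\xi_{vu}$, and these variables form the vector $\vxi$. For links $v,u$, let $m(v,u)$ be the sum, over all paths from $v$ to $u$, of the product of the coefficients along the path, with $m(u,u)=1$. Distinct paths give distinct monomials. With $m_{ij}=m(s_j,d_i)$, the outputs in channel use $t$ are
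\[
y_i(t)=\sum_{j=1}^K m_{ij}(\vxi^{(t)})\,x_j(t),\qquad i\in[K].
\]
We call $\bM(\vxi)=[m_{ij}(\vxi)]$ the transfer matrix.

For $J,I\subseteq[K]$, let $c(J,I)$ be the least number of links, input and output links included, that meet every path from $\{s_j:j\in J\}$ to $\{d_i:i\in I\}$. It equals the largest number of link-disjoint paths between these sets. It also equals the rank of the submatrix of $\bM(\vxi)$ with rows $I$ and columns $J$ \cite{km}. Thus $r(J)=c(J,[K])$ is the rank function of a matroid, with $r(\{j\})=1$ for every $j$. We call $J$ \emph{independent} if $r(J)=|J|$. Every network code, linear or not, obeys the cut-set bounds
\begin{equation}\label{eq:cut}
\sum_{j\in J}R_j\le r(J),\qquad J\subseteq[K].
\end{equation}
Indeed, the symbols on a cut, together with the messages outside $J$, determine all outputs.

In random coding, the vectors $\vxi^{(1)},\ldots,\vxi^{(N)}$ of a block are independent and uniform, and the terminals know them. Treat them as variables, and let $\bM_{ij}$ be the diagonal matrix with entries $m_{ij}(\vxi^{(t)})$. A \emph{scheme} with rates $k_i/N$ consists of $N\times k_j$ precoders $\bV_j$ and $k_i\times N$ decoders $\bU_i$, over the field $\bF(\vxi^{(1)},\ldots,\vxi^{(N)})$, such that
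\begin{equation}\label{eq:scheme}
\bU_i\bM_{ii}\bV_i=\bI,\qquad \bU_i\bM_{ij}\bV_j=0\quad(i\ne j).
\end{equation}
A rate tuple is \emph{achievable by random coding} if, for every prime field $\bF$, it is a limit of rates of schemes. By the Schwartz--Zippel lemma, a scheme over $\bF_p$ succeeds with probability $1-O(1/q)$ in a field of size $q$ and characteristic $p$. A scheme over $\mathbb Q$ does so in all finite fields of large characteristic. The definition therefore covers all sufficiently large finite fields. The achievable set is convex and closed under decreasing rates, and any one session can have rate $1$ while the others are silent.

We will use the gradients of transfer functions, viewed as vectors in $\bF(\vxi)^{\cE}$. For any link $x$,
\begin{equation}\label{eq:grad}
\frac{\partial m(s_j,x)}{\partial\xi_{vu}}=m(s_j,v)\,m(u,x).
\end{equation}
A set $F$ of matrix positions is \emph{free} if the gradients $\nabla m_{ij}$, $(i,j)\in F$, are linearly independent over $\bF(\vxi)$. Polynomials with linearly independent gradients are algebraically independent in every characteristic.

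\section{Many Unicast Sessions with Small Rates}\label{sec:main}
Fix integers $h\ge2$ and $w\ge1$. Our only assumption on the network is the following.
\begin{description}
\item[(C)] $c(J,I)=|J|$ for every independent set $J$ with $|J|\le h$ and every set $I$ with $|I|=w$.
\end{description}
It concerns only the graph, and it does not depend on how sources are paired with destinations. It holds in both of the following classes.
\begin{itemize}
\item[(i)] The total mincut $c([K],[K])$ is at most $h$, and $c([K],I)=c([K],[K])$ whenever $|I|=w$. Any $w$ rows of $\bM(\vxi)$ then span its row space, which gives (C). The sources may lie behind arbitrary bottlenecks.
\item[(ii)] $K\ge h$, and any $h$ sources are joined to any $h$ destinations by $h$ link-disjoint paths. Then (C) holds with $w=h$. The total mincut may be much larger than $h$.
\end{itemize}

We prepare the main result in three steps. First we show that (C) makes most narrow submatrices of $\bM(\vxi)$ free. Next we use free submatrices to find network states whose transfer matrices add up to the identity. Finally we convert these correlated states into a scheme for independent states.

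\subsection*{\textbf{Step I:} Connectivity gives algebraic independence}
Fix a non-empty set $J$ of sources, and let $a_u=(m(s_j,u))_{j\in J}$ be the coding vector of link $u$. Let $\lambda\in\bF(\vxi)^J$ be non-zero. We call $u$ a \emph{null} of $\lambda$ if $\lambda\cdot a_u=0$ and, in addition, either $u=s_j$ for some $j\in J$, or some predecessor $v$ of $u$ has $\lambda\cdot a_v\ne0$. When the sources send $\lambda$, a null is a silent input or a link at which non-zero signals cancel.

\begin{lem}\label{lem:null}
Every non-zero $\lambda$ has fewer than $|J|$ nulls.
\end{lem}
\begin{IEEEproof}
The coding vectors of the nulls lie in a hyperplane, so it suffices to show that they are linearly independent. Order the links topologically, with the input links first. Suppose that the vector of a null $u$ lies in the span $W$ of the vectors of earlier nulls. Then $u$ is not an input link, because the links $s_j$, $j\in J$, carry distinct unit vectors. Hence $a_u=\sum_v\xi_{vu}a_v$, where $v$ runs over the predecessors of $u$.

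The variables $\xi_{vu}$ do not occur in the vector of any link earlier than $u$. So $W$ is defined by linear forms whose coefficients do not involve them. Applying such a form $\ell$ gives $\sum_v\xi_{vu}\ell(a_v)=0$, which forces $\ell(a_v)=0$ for every $v$. Thus every $a_v$ lies in $W$ and satisfies $\lambda\cdot a_v=0$. This contradicts the definition of a null.
\end{IEEEproof}

Let $\Psi$ be a subspace of $\bF(\vxi)^{\cE}$. Destination $i$ is \emph{bad} for $(J,\Psi)$ if the gradients $\nabla m_{ij}$, $j\in J$, are linearly dependent modulo $\Psi$.

\begin{lem}\label{lem:bad}
Assume (C). If $J$ is independent, $1\le|J|\le h$ and $\dim\Psi\le k$, then at most $w\,2^h(k+h^2)^h$ destinations are bad for $(J,\Psi)$.
\end{lem}
\begin{IEEEproof}
For a set $X$ of links, define
\[
\Psi_X=\Psi+\mathrm{span}\{\nabla m(s_j,x):j\in J,\ x\in X\}.
\]
This space has dimension at most $k+h|X|$, and it does not refer to any particular destination.

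Let $i$ be bad, and choose $\lambda\ne0$ with $\sum_j\lambda_j\nabla m_{ij}\in\Psi$. Let $m_X(u,d_i)$ be the part of $m(u,d_i)$ that comes from paths containing no link of $X$. Splitting every other path at its last link in $X$ gives
\[
m(u,d_i)=m_X(u,d_i)+\sum_{x\in X}m(u,x)\,\kappa_x,
\]
where $\kappa_x$ does not depend on $u$. Define the vector $\psi^X$ by
\[
\psi^X_{vu}=(\lambda\cdot a_v)\,m_X(u,d_i),\qquad (v,u)\in\cE .
\]
By (\ref{eq:grad}),
\[
\psi^X=\sum_{j\in J}\lambda_j\Bigl(\nabla m_{ij}-\sum_{x\in X}\kappa_x\nabla m(s_j,x)\Bigr)\in\Psi_X .
\]

Order the pairs $(v,u)$ by the topological position of $u$, breaking ties in a fixed way. Start with $X=\emptyset$. As long as $\psi^X\ne0$, find its last non-zero coordinate $(v,u)$ and add $u$ to $X$. The link $u$ is new, because $m_X(u,d_i)\ne0$.

If $u=d_i$, the procedure stops at once. If $u\ne d_i$, some successor $u'$ of $u$ has $m_X(u',d_i)\ne0$. The coordinate $(u,u')$ comes after $(v,u)$ and so vanishes, which gives $\lambda\cdot a_u=0$. Since $\lambda\cdot a_v\ne0$, the link $u$ is a null. By Lemma~\ref{lem:null}, the procedure takes at most $h$ steps.

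Among the non-zero vectors of a subspace, the number of possible positions of the last non-zero coordinate equals the dimension. At each step there are therefore at most $k+h(h-1)$ possible next links, besides the possibility of stopping. Over all bad destinations, at most $(k+h^2)^h$ sequences of links can arise.

A sequence that ends with $d_i$ determines $i$, since the only output link that can be added is $d_i$. For any other sequence, the final set $X$ consists of nulls, and so does
\[
X'=X\cup\{s_j:j\in J,\ \lambda_j=0\}.
\]
Hence $|X'|<|J|$. Moreover, $X'$ separates the sources in $J$ from $d_i$. Indeed, a path to $d_i$ that avoids $X$ and starts at some $s_j$ with $\lambda_j\ne0$ would give a non-zero coordinate of $\psi^X$ at its first pair of links. By (C), such a set $X'$ separates $J$ from fewer than $w$ destinations. Each sequence allows at most $2^h$ sets $X'$, and the bound follows.
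\end{IEEEproof}

\subsection*{\textbf{Step II:} Network states that add up to the identity}
Let a set $\Lambda$ of sessions be partitioned into groups $J_1,\ldots,J_g$. The \emph{strip} $F_t=(\Lambda\setminus J_t)\times J_t$ records the interference that group $t$ causes to the other groups. The next lemma spends one network state on each strip, and only $2h+2$ states on everything else.

\begin{lem}\label{lem:sum}
Suppose that every group has at most $h$ sessions and every strip is free. Let $L=g+2h+2$. Then some extension of $\bF$ contains coefficient vectors $\zeta^{(1)},\ldots,\zeta^{(L)}$, each of them generic, such that
\begin{equation}\label{eq:sum}
\sum_{l=1}^L m_{ij}(\zeta^{(l)})=\delta_{ij},\qquad i,j\in\Lambda .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\bK$ be algebraically closed and of infinite transcendence degree over $\bF$. Restrict all matrices to $\Lambda\times\Lambda$. Let $B$ be the set of positions $(i,j)$ with $i,j$ in the same group and $m_{ij}\not\equiv0$. We write $\bK^F$ for the space of matrices supported on $F$. All transfer matrices, and the identity, lie in
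\[
\cH=\bK^B\oplus\bK^{F_1}\oplus\cdots\oplus\bK^{F_g}.
\]
For a state $\zeta\in\bK^{\cE}$, let $T(\zeta)\subseteq\cH$ be the image of the differential of $\bM$ at $\zeta$.

Scaling the coefficients that leave $s_j$ scales column $j$ of $\bM$, and scaling those that enter $d_i$ scales row $i$. We call scaling by zero \emph{switching off}. If $\zeta'$ is obtained from $\zeta$ by such scalings, then $\bM(\zeta')=\bP\bM(\zeta)\bQ$ with $\bP,\bQ$ diagonal, and the chain rule gives $T(\zeta')\supseteq\bP T(\zeta)\bQ$. A \emph{$t$-state} is obtained from a generic state by switching off the sources outside $J_t$ and the destinations in $J_t$. Its transfer matrix is supported on $F_t$. Since $F_t$ is free, its space $T$ contains $\bK^{F_t}$.

\subsubsection{A small reserve of states}
Let $\sigma:(\bK^{\cE})^{h+1}\to\cH$ be the sum of $h+1$ transfer matrices. We claim that, for each $t$, the entries of $\sigma$ in $B\cup F_t$ have independent gradients. It is enough to check this at one point, which may depend on $t$.

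Let one state be a $t$-state. For $k=1,\ldots,h$, take a generic state and switch off all sources except the $k$th source of each group, where there is one. If $(i,j)\in B$ and $j$ is the $k$th source of its group, differentiate this state with respect to the scaling of row $i$. The resulting matrix is non-zero at $(i,j)$ and zero elsewhere on $B$. These matrices and $\bK^{F_t}$ together project onto $\bK^{B\cup F_t}$, which proves the claim.

\subsubsection{A solution that is not yet generic}
We use the following lifting fact. Let $f$ be a tuple of algebraically independent polynomials in $\bF[Z]$, where $Z$ is a tuple of variables. Let $y$ be a generic tuple of the same length in a finitely generated subfield $\bK_0\subset\bK$. The embedding of $\bF(f)$ given by $f\mapsto y$ extends to $\bF(Z)$: send a transcendence basis of $\bF(Z)$ over $\bF(f)$ to elements algebraically independent over $\bK_0$, and then extend algebraically. The image $z'$ of $Z$ is generic, and $f(z')=y$. By comparing transcendence degrees, polynomials that are algebraically independent over $\bF(f)$ take values at $z'$ that are algebraically independent over $\bK_0$.

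Choose a generic $z\in(\bK^{\cE})^{h+1}$. By the claim, $(\bI-\sigma(z))|_B$ is generic. Apply the fact with $f=\sigma|_B$ and $\bK_0=\bF(z)$. We obtain a generic $z'$ such that $\bY=\sigma(z)+\sigma(z')$ agrees with $\bI$ on $B$. By the claim again, the entries of $\sigma(z')|_{F_t}$ are algebraically independent over $\bF(z)$. Hence $\bY|_{F_t}$ is generic for each $t$. Since $F_t$ is free, the fact now gives a $t$-state whose transfer matrix is $-\bY|_{F_t}$. The tuples $z,z'$ and these $g$ states form a point $\mathbf p\in(\bK^{\cE})^L$ that satisfies (\ref{eq:sum}).

\subsubsection{Making every state generic}
At $\mathbf p$, the spaces $T$ of any $L-1$ states span $\cH$. If the $t$-state is omitted, the other strip states supply $\bK^{F_{t'}}$ for all $t'\ne t$, and the states of $z$ project onto the remaining positions $B\cup F_t$. If a state of $z$ is omitted, all strips are supplied, and the states of $z'$ project onto $B$. The case of a state of $z'$ is symmetric.

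In particular, the solution set of (\ref{eq:sum}) is smooth at $\mathbf p$, and its tangent space is the kernel of the differential of the sum. Let $\mathcal Z$ be its irreducible component through $\mathbf p$. Any first-order change of one state can be compensated by the others. So each of the $L$ projections $\mathcal Z\to\bK^{\cE}$ has a surjective differential at the smooth point $\mathbf p$, and therefore has dense image. Consequently, the coordinates of each state are algebraically independent in the function field of $\mathcal Z$. They are the required vectors.
\end{IEEEproof}

\subsection*{\textbf{Step III:} From correlated to independent states}
If the states of Lemma~\ref{lem:sum} occurred in succession, each source could repeat one symbol and each destination could add its $L$ outputs. The same rate can be approached without waiting for such states.

\begin{lem}\label{lem:tile}
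If (\ref{eq:sum}) holds and each $\zeta^{(l)}$ is generic, then rate $1/L$ for all sessions in $\Lambda$ is achievable by random coding.
\end{lem}
\begin{IEEEproof}
Let $\bK$ be a field containing the states. Let $\cP_a$ be the space of polynomials of degree at most $a$ in $\bF[\vxi]$, and let $p_a=\dim\cP_a$. Choose $\ell$ so that every $m_{ij}$ lies in $\cP_\ell$, and take $a\ge\ell$. Let $\Phi_b\subset\bK$ be the $\bF$-span of the monomials of degree at most $b$ in the entries of all $L$ states. Its dimension $\phi_b$ is a Hilbert function, so it agrees with a non-constant polynomial for large $b$.

A polynomial $f$ acts on $\bK^L$ by multiplying the $l$th coordinate by $f(\zeta^{(l)})$. Since each state is generic, every $f\ne0$ acts injectively. Choose a maximal list $\omega_1,\ldots,\omega_\nu\in\Phi_b^L$ for which the $\bF$-linear map
\[
\Theta:\cP_a^\nu\to\Phi_{a+b}^L,\qquad (f_1,\ldots,f_\nu)\mapsto\sum_k f_k\omega_k,
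\]
is injective. Let $W$ be its image and $N=\dim W=\nu p_a$. We claim that
\begin{equation}\label{eq:tile}
N\ge L\phi_b-p_a .
\end{equation}
By maximality, each $\omega\in\Phi_b^L$ satisfies $f\omega\in W$ for some non-zero $f\in\cP_a$. The pair $(f,f\omega)$ determines $\omega$, so for finite $\bF$ the claim follows by counting. For $\bF=\mathbb Q$, choose $\omega$ to maximize $\dim(W+\cP_a\omega)$, and take a corresponding $f$. If some $\omega'\in\Phi_b^L$ had $f\omega'\notin W+\cP_a\omega$, then $\omega+\alpha\omega'$ would give a larger dimension for all but finitely many $\alpha\in\mathbb Q$. Hence $f\Phi_b^L\subseteq W+\cP_a\omega$, and (\ref{eq:tile}) follows.

Let $\mathcal X$ be the space of those $x\in\cP_{a-\ell}^\nu$ for which all coordinates of $\Theta x$ are equal. Then
\[
\dim\mathcal X\ge\nu p_{a-\ell}-(L-1)\phi_{a+b}.
\]
If $x\in\mathcal X$ and $\Theta x=(y,\ldots,y)$, then by (\ref{eq:sum}) the coordinates of $\Theta(m_{ij}x)$ add up to $\delta_{ij}y$. The map $x\mapsto y$ is injective. Composing with a left inverse of it gives an $\bF$-linear map $U:\cP_a^\nu\to\mathcal X$ such that
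\[
U(m_{ij}x)=\delta_{ij}x,\qquad x\in\mathcal X,\quad i,j\in\Lambda .
\]

Now divide $N$ channel uses into $\nu$ batches of size $p_a$. Let $\mathbf E$ be the $N\times N$ matrix, in the monomial basis, that evaluates the $k$th component of an element of $\cP_a^\nu$ at the vectors $\vxi^{(t)}$ of batch $k$. It is block diagonal. It is invertible, because the terms in the determinant of a block are distinct monomials. Also, $\mathbf E(m_{ij}x)=\bM_{ij}\mathbf Ex$ for $x\in\mathcal X$. Therefore $\bV_j=\mathbf E|_{\mathcal X}$ and $\bU_i=U\mathbf E^{-1}$ satisfy (\ref{eq:scheme}), with the sources outside $\Lambda$ silent. The rate is at least
\[
\frac{p_{a-\ell}}{p_a}-\frac{(L-1)\phi_{a+b}}{L\phi_b-p_a}.
\]
Letting $b\to\infty$ and then $a\to\infty$ gives $1/L$.
\end{IEEEproof}

\subsection*{\textbf{The main result}}
For $0<\epsilon<1$, define
\[
\gamma=\gamma(h,\epsilon)=\bigl\lceil(4h/\epsilon)^4\bigr\rceil^{-(3h+2)} .
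\]

\begin{thm}\label{thm:main}
Consider an acyclic network with unit-capacity links and $K$ unicast sessions that satisfies (C). Let $(R_1,\ldots,R_K)$ be non-negative rates that obey the cut-set bounds (\ref{eq:cut}), with
\[
\sum_i R_i\le h,\qquad \max_i R_i\le\gamma/w .
\]
Then $(1-\epsilon)(R_1,\ldots,R_K)$ is achievable by random coding. In particular, this holds for every tuple in this range that any network code achieves.
\end{thm}
\begin{IEEEproof}
Let $\rho=\sum_iR_i$. If $\rho\le1$, time-sharing suffices, so assume $\rho>1$. Put
\[
\tau=\frac{\epsilon}{4h},\quad n=\lceil\tau^{-4}\rceil,\quad g=\Bigl\lceil\frac n\rho+\tau n\Bigr\rceil+1 .
\]
Then $\gamma=n^{-3h-2}$, $n\ge4h$ and $\tau n\ge2h+4$. Draw $n$ sessions independently, choosing $i$ with probability $\pi_i=R_i/\rho\le\gamma/w$.

There are at most $n^h$ non-empty sets of at most $h$ draws. Call such a set \emph{admissible} if its sessions are distinct and form an independent set $J$. The sample \emph{fails} if one of the following events occurs.
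\begin{itemize}
\item[(a)] Some session is drawn twice.
\item[(b)] For some admissible set, the gradients $\nabla m_{ij}$, with $j\in J$ and $i$ running over the other draws, are dependent.
\item[(c)] For some admissible set, more than $g|J|$ draws lie in $\bar J=\{j:r(J\cup\{j\})=r(J)\}$.
\end{itemize}

Event (a) has probability at most $n^2\gamma$. For (b), fix a set of draws and condition on an admissible outcome. Reveal the other draws one at a time, and let $\Psi$ be the span of the gradients revealed so far. Its dimension is at most $nh$. By Lemma~\ref{lem:bad}, the next draw is bad for $(J,\Psi)$ with probability at most $2^h(nh+h^2)^h\gamma\le n^{2h}\gamma$. Hence (b) has probability at most $n^{3h+1}\gamma$. Events (a) and (b) together have probability at most $2/n\le\tau$.

For (c), condition in the same way. By (\ref{eq:cut}), each other draw lies in $\bar J$ with probability at most $|J|/\rho$. Event (c) requires more than $(g-1)|J|\ge n|J|/\rho+\tau n$ of them to do so. By Hoeffding's inequality and a union bound, (c) has probability at most $n^he^{-2\tau^2n}$. With $x=1/\tau\ge4h$, we have $h\ln n\le(x/4)\ln(2x^4)\le x^2$ and $2\tau^2n\ge2x^2$. This probability is thus at most $e^{-x^2}\le\tau$. In total, the sample fails with some probability $\beta\le2\tau$.

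Let $\Lambda$ be a sample that does not fail. Every $X\subseteq\Lambda$ satisfies
\[
|X|\le g\min\{r(X),h\}.
\]
For $r(X)\ge h$ this follows from $n\le gh$. For $1\le r(X)<h$ it follows from the absence of (c), with $J$ a basis of $X$. Edmonds' theorem \cite{edmonds} states that a matroid in which every set has size at most $g$ times its rank can be partitioned into at most $g$ independent sets. We apply it to the matroid on $\Lambda$ with rank function $\min\{r,h\}$. This divides $\Lambda$ into at most $g$ independent groups of size at most $h$. Their strips are free because (b) did not occur. By Lemmas~\ref{lem:sum} and~\ref{lem:tile}, all $n$ sessions in $\Lambda$ can have rate $1/L$, where
\[
\frac n\rho\le L=g+2h+2\le\frac n\rho+2\tau n\le\frac n\rho\Bigl(1+\frac\epsilon2\Bigr).
\]

Time-share over all samples according to their probabilities, staying silent on those that fail. Session $i$ obtains a rate $R_i'\le R_i^*=n\pi_i/L$, and
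\[
\sum_i(R_i^*-R_i')=\frac{n\beta}{L}\le\rho\beta\le\frac\epsilon2 .
\]
We make up the shortfall by serving the sessions one at a time, which lengthens the schedule by a factor of at most $1+\epsilon/2$. Session $i$ then has rate at least
\[
\frac{R_i^*}{1+\epsilon/2}\ge\frac{R_i}{(1+\epsilon/2)^2}\ge(1-\epsilon)R_i .
\]
\end{IEEEproof}

\begin{cor}\label{cor:classes}
In a network of class (i), random coding achieves the capacity region within a factor $1-\epsilon$ at all rates $R_i\le\gamma/w$, and (\ref{eq:cut}) describes that part of the region within the same factor. In a network of class (ii) with $K\ge h^2/\gamma$, random coding gives every session rate $(1-\epsilon)h/K$.
\end{cor}
\begin{IEEEproof}
In class (i), the bound $\sum_iR_i\le h$ is implied by (\ref{eq:cut}). In class (ii), we have $r(J)\ge\min\{|J|,h\}$, so the rates $R_i=h/K$ obey (\ref{eq:cut}), and they are at most $\gamma/h$.
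\end{IEEEproof}

When the total mincut is bounded, (C) holds automatically on large sets of sessions. This gives a statement with no linkage assumption.

\begin{cor}\label{cor:any}
Consider any acyclic network with total mincut at most $h$. All but at most $\epsilon K$ of its sessions can be divided into sets, whose number is bounded in terms of $h$ and $\epsilon$, with the following property. When one set uses the network alone, random coding achieves its symmetric capacity within a factor $1-\epsilon$.
\end{cor}
\begin{IEEEproof}
Let $\theta=\gamma/(2h)$. Start with any non-empty set $\Lambda=\Lambda_0$ of sessions. While some $I\subseteq\Lambda$ of size $\lceil\theta|\Lambda|\rceil$ has $c(\Lambda,I)<c(\Lambda,\Lambda)$, replace $\Lambda$ by $I$. Each replacement lowers the positive integer $c(\Lambda,\Lambda)$, so at the end $|\Lambda|\ge\theta^{h-1}|\Lambda_0|$. The sessions in $\Lambda$ then form a network of class (i) with $w=\lceil\theta|\Lambda|\rceil$.

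If $\theta|\Lambda|\ge1$, their symmetric capacity is at most $h/|\Lambda|\le\gamma/w$, so Theorem~\ref{thm:main} applies. Otherwise we take a single session, for which the property is trivial. In both cases we have found a suitable set of at least $\theta^h|\Lambda_0|$ sessions. Remove it and repeat, at most $\lceil\theta^{-h}\ln(1/\epsilon)\rceil$ times.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
The rates in Theorem~\ref{thm:main} can be far beyond routing. Let all sources reach all destinations through one shared link, and add a direct link from $S_j$ to $D_i$ whenever $i\ne j$. This network belongs to class (ii) for every $2\le h\le K$, yet routing has sum rate $1$. At the other extreme, if all sessions cross $h$ parallel links between two nodes, the network is again in class (ii) and no code exceeds sum rate $h$. The constant $h$ in Corollary~\ref{cor:classes} is therefore the best possible.

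Some restriction on the individual rates is necessary. Let all sessions meet at a single node. Then (C) holds with $h=w=K$, and (\ref{eq:cut}) allows rate $1$ for each session. However, (\ref{eq:scheme}) makes the column spaces of $\bM_{ii}\bV_i$ and $\bM_{ij}\bV_j$ independent, so $R_i+R_j\le1$ for $i\ne j$. This is the familiar factor of one half in \cite{dvjm,cj}. Under (C), that loss disappears as the sessions become small.

Some connectivity assumption is necessary as well. Give session $i$ a private link $u_i$, and add a link from the head of $u_i$ to the tail of $u_{i+1}$. Routing gives every session rate $1$. Under random coding, $D_K$ can decode its own message, subtract it, and reconstruct the output of $D_{K-1}$. Continuing in this way, it recovers every message. The sum rate is thus at most $1$, however small the individual rates are.

Reversing all links transposes $\bM(\vxi)$ and exchanges precoders with decoders. All our results therefore also hold with the roles of sources and destinations exchanged, in both (C) and (\ref{eq:cut}). The main quantitative weakness is the size of $\gamma$. For fixed $\epsilon$, Corollary~\ref{cor:classes} needs $h^{O(h)}$ sessions, and we do not know whether polynomially many suffice.

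\section{Conclusions}\label{sec:concl}
We have proved a max-flow mincut theorem for sufficiently small unicast sessions in acyclic networks that satisfy the linkage condition (C). For sum rates up to the linkage parameter $h$, random linear coding over a large field, with linear processing at the terminals, comes within a factor $1-\epsilon$ of the best possible network code. The algebraic independence that alignment needs follows from disjoint paths alone, for any size and depth of the network.

\end{document}
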